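# Matching and Learning for Service Platforms with Arbitrarily Changing Rewards

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform assigns each arriving job at once to a first-come-first-served server and sees the reward only when service ends. For fixed mean rewards, Sun, Chai and Zhao (2023) bound the regret by $O(\sqrt{T\log^3T})$ under Poisson arrivals and by $O(\sqrt{T\log T})$ under bounded arrivals. We ask whether these rates can be lowered and whether the means need to be fixed. **Methodology/results:** Under Poisson arrivals we obtain the optimal regret $O(\sqrt T)$ for every sequence of mean rewards, even one that changes in every slot. Under bounded arrivals with an unknown distribution we obtain $O(\sqrt{T\log T})$ for every such sequence. Both algorithms give the feedback delay a known distribution and then cancel it exactly in expectation. If rewards can react to queue lengths, the minimax regret under Poisson arrivals is $\Theta(T^{2/3})$. **Managerial implications:** Outside changes in match quality need not worsen the order of regret, despite long waits. Changes that respond to congestion can worsen it under every policy.

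*Key words:* service platforms; matching; adversarial bandits; delayed feedback; queueing

## 1. Introduction

Appointment-based platforms, such as online medical consultation services, name a provider as soon as a request arrives. They find out whether the match was good only after the request has waited and been served. Meanwhile, match quality may move as the case mix shifts or providers gain experience.

Sun et al. (2023) model such a platform with $I$ job types, $J$ servers and unknown but constant mean rewards. Their main results, Theorems 2 and 3, bound the regret of two upper-confidence-bound algorithms. Each bound has a term for the *learning slowdown* caused by waiting. With constant means this term is mild, because an old observation is as useful as a new one.

Changing means seem to make the slowdown much more costly. Holding queues to length $q$ can lose order $T/q$ in payoff through idle servers. A fixed feedback delay of $q$ slots costs order $\sqrt{qT}$ against arbitrary rewards. The sum is at least of order $T^{2/3}$.

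We avoid this rate by using the fact that a waiting time is random. If its distribution is known and unrelated to the data, the platform can overweight its newest observation so that its *expected* decision is that of a learner with no delay. We develop two algorithms on this principle.

- The *shadow-queue algorithm* is for Poisson arrivals. It bounds each queue by a stationary Markov chain and learns only from jobs that leave this chain unchanged. The delay at any given time is then independent of everything learned.
- The *random-cap algorithm* is for bounded arrivals. It draws a random limit on waiting and redirects jobs to respect it. It needs neither the arrival distribution nor the horizon.

Our contributions are as follows.

- We remove the stationarity assumption from both main theorems of Sun et al. (2023). In the Poisson case we also remove all logarithmic factors from the leading term, so the order is below both of their bounds.
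- We show that the slowdown is unavoidable when rewards react to congestion. Every policy can then be made to lose $T^{2/3}/100$, and our first algorithm attains this order.

| Arrivals | Quantity | Sun et al., constant means | This paper, any sequence of means |
|---|---|---|---|
| Poisson, known rates | Regret | $O(\sqrt{T\log^3T})$ | $O(\sqrt T)$, optimal |
| | Expected peak queue | $O(\sqrt T\log T)$ | $O(\sqrt T)$ |
| Bounded, unknown law | Regret | $O(\sqrt{T\log T})$ | $O(\sqrt{T\log T})$ |
| | Expected peak queue | $O(\sqrt T)$ | $O(\sqrt{T\log T})$ |

**Organization.** Section 2 discusses earlier work, and Section 3 states the model. Sections 4 and 5 give the algorithms and their guarantees. Section 6 interprets the results, and Section 7 lists open questions. All proofs are in the E-Companion.

## 2. Literature Review

One line of work learns fixed rewards in queueing systems. Hsu et al. (2022) and Kim and Vojnovic (2021) hold jobs centrally until they are served, so feedback follows assignment directly. Liu et al. (2020) study dispatching under several constraints. Van Kempen et al. (2024) obtain polylogarithmic instance-dependent regret in skill-based queues where waiting customers can be reassigned. Fu and Modiano (2022) learn fixed utilities from feedback delayed by queues. The closest paper is Sun et al. (2023), from which we take the model, the two arrival assumptions and the four-term accounting of regret.

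A second line allows adversarial objectives under queueing or long-run constraints (Yu et al. 2017, Dai and Huang 2024). There, feedback arrives in the round of the decision.

A third line treats delays as given. For a fixed delay $d$, the minimax regret has order $\sqrt{dT}$ in $d$ and $T$ (Weinberger and Ordentlich 2002). See Zimmert and Seldin (2020) for bandits, van der Hoeven et al. (2023) for combinatorial semi-bandits, and Ryabchenko et al. (2026) for a recent general reduction. At our typical delay of $\sqrt T$, these bounds give $T^{3/4}$. We know of no earlier square-root guarantee for changing rewards observed through first-come-first-served queues.

We borrow several tools. The base learner is follow-the-perturbed-leader (Kalai and Vempala 2005) with geometric resampling (Neu and Bartók 2013). Lemma 1 is a telescoping identity of the kind used in randomized debiasing (Rhee and Glynn 2015). Mitliagkas et al. (2016) relate geometric staleness to momentum, and Ryabchenko et al. (2025) use random proxy delays with importance weights. Our smoothing buffer was suggested by the observation that delays on rarely played arms are cheap (van der Hoeven and Cesa-Bianchi 2022). The new steps are the exact cancellation of a delay that the policy itself creates, and the lower bound for reactive rewards.

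## 3. Model

**Notations.** For $I\times J$ matrices, $\langle\mathbf x,\mathbf r\rangle=\sum_{i,j}x_{ij}r_{ij}$. We write $[u]^+=\max\{u,0\}$ and $[u]^-=[-u]^+$. Constants in $O(\cdot)$ may depend on $I$, $J$ and the arrival law, but never on the rewards.

There are $I$ job types, $J\ge2$ servers and $T\ge2$ slots. In slot $t$, $A_i(t)$ jobs of type $i$ arrive. These counts are independent across types and i.i.d. over time, with means $\lambda_i>0$. Let $A(t)=\sum_iA_i(t)$, and assume $\lambda:=\sum_i\lambda_i<J$.

The platform sees the arriving jobs and irrevocably assigns each to a server, possibly at random. Every server can handle every type and completes one job per slot in order of arrival. If $\Gamma_j(t)$ jobs go to server $j$, its queue satisfies

$$Q_j(t)=[Q_j(t-1)+\Gamma_j(t)-1]^+,\qquad Q_j(0)=0.$$

A job assigned to $j$ in slot $t$ is therefore finished by the end of slot $t+Q_j(t)$.

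A type $i$ job assigned to server $j$ in slot $t$ has a Bernoulli reward with unknown mean $r_{ij}(t)\in[0,1]$. The reward is collected and observed at completion. Let $\mathcal F_t$ contain all randomness through slot $t$, including rewards not yet observed. We distinguish two cases.

- Rewards are **exogenous** if $\mathbf r(1),\mathbf r(2),\ldots$ is an arbitrary deterministic sequence. By conditioning, this covers random sequences independent of the arrivals and of the platform's randomization.
- Rewards are **reactive** if $\mathbf r(t)$ may be any function of the history before slot $t$ and of the environment's own randomization.

**Oracle linear program.** The feasible static flows form the polytope

$$\mathcal P=\Big\{\mathbf x\ge0:\ \sum_jx_{ij}=\lambda_i\ \ \forall i,\quad \sum_ix_{ij}\le1\ \ \forall j\Big\}.$$

If $R(T)$ is the expected reward collected by the end of slot $T$, the regret is

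$$Reg(T):=\max_{\mathbf x\in\mathcal P}\ \mathbb E\sum_{t=1}^T\langle\mathbf x,\mathbf r(t)\rangle-R(T).$$

For constant means this is exactly the regret of Sun et al. (2023). We do not need their positive lower bound on the means. Each result uses one of their two arrival assumptions.

**Assumption 1.** *Each $A_i(t)$ is Poisson.*

**Assumption 2.** *There is an integer $M$ with $A(t)\le M$.*

## 4. Proposed Algorithms

Both algorithms rest on the following identity, in which $f_k$ stands for a quantity computed from data that are $k$ slots old.

**Lemma 1.** *Let $D$ have support $\{0,\ldots,L\}$, and put $c_k=\mathbb P(D>k)/\mathbb P(D=k)$. For any numbers $f_0,\ldots,f_{L+1}$,*

$$\mathbb E\big[f_D+c_D(f_D-f_{D+1})\big]=f_0 .$$

We will apply it to probability densities. This requires that the extrapolated density be nonnegative and that $D$ be independent of the data.

### 4.1. A Common Learning Subroutine

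The inputs are an integer $L\ge1$, a step size $0<\alpha\le1/(10L)$, and a polytope $\mathcal X\subseteq[0,1]^{I\times J}$. All matrices in $\mathcal X$ have the same row sums, with total $\Lambda$, and at least one has only positive entries. Let $\mathbf x^*(\mathbf z)$ minimize $\langle\mathbf x,\mathbf z\rangle$ over $\mathcal X$.

The subroutine keeps a score matrix $\mathbf G(t)$ and a buffer matrix $\mathbf B(t)$, both zero for $t\le0$. Let $\phi$ be the density of a matrix of independent entries with density $\frac\eta2e^{-\eta|z|}$, where $\eta=\alpha/(2IJ)$. Define

$$\phi_{t,k}(\mathbf z)=\phi\big(\mathbf z-\mathbf G(t-1-k)\big),\qquad \mathbf y(t)=\int\mathbf x^*(\mathbf z)\,\phi_{t,0}(\mathbf z)\,d\mathbf z .$$

Thus $\mathbf y(t)$ is the mean plan of a learner with no delay. Its entries are positive, because every vertex of $\mathcal X$ is the unique minimizer on an open set.

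In slot $t$ the calling algorithm supplies a density $\psi_t\ge\frac12\phi_{t,L}$, and the subroutine proceeds as follows.

**(a) Draw a plan.** With probability $1/2$, declare a *learning slot* and draw $\mathbf z$ from $\phi_{t,L}$. Otherwise draw $\mathbf z$ from $2\psi_t-\phi_{t,L}$. Overall, $\mathbf z$ has density $\psi_t$. The plan is $\mathbf v(t)=\mathbf x^*(\mathbf z)$.

**(b) Estimate losses.** In a learning slot, the calling algorithm *tags* at most one job per server and gives it a weight $w$. For a tagged type $i$ job at server $j$ with reward $X$, set $\hat\theta_{ij}(t)=wH(1-X)$. Here $H$ is a fresh geometric variable on $\{1,2,\ldots\}$ with success probability $y_{ij}(t-L)$. All other estimates are zero.

**(c) Release losses gradually.** Entry by entry, set

$$g(t)=\min\{B(t-1)+\hat\theta(t),\,2\},\qquad G(t)=G(t-1)+g(t),$$

$$B(t)=\min\{B(t-1)+\hat\theta(t)-g(t),\,1/\alpha\}.$$

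Column $j$ of step (c) is computed once the relevant reward at server $j$ is known. The buffer keeps consecutive densities close even when an estimate is large.

**Proposition 1.** *Suppose that, for every entry and slot, $\mathbb E[\hat\theta_{ij}(t)\mid\mathcal F_{t-1}]=\theta_{ij}(t)\in[0,1]$ and $\mathbb E[\hat\theta_{ij}(t)^2\mid\mathcal F_{t-1}]\le\kappa/y_{ij}(t-L)$. Then, for all $\mathbf x\in\mathcal X$ and $n\ge1$,*

$$\mathbb E\sum_{t=1}^n\langle\mathbf y(t)-\mathbf x,\boldsymbol\theta(t)\rangle\le\frac{3\Lambda IJ\log(eJ)}{\alpha}+\Big(7+\frac{5\kappa}4\Big)\alpha IJn .$$

### 4.2. Shadow-Queue Algorithm

This algorithm uses the arrival rates and an integer $q\ge1$. Set

$$\delta=\min\{\tfrac12,\,1-\lambda/J\},\qquad L=q+\lceil3\delta^{-1}\log(JT)\rceil,\qquad \mu(u)=1-\delta\mathbf 1\{u\ge q\}.$$

Let $K$ be the Markov kernel that sends $u$ to $[u+N-1]^+$, where $N$ is Poisson with mean $\mu(u)$.

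**Lemma 2.** *The kernel $K$ has a unique stationary law $\nu$, with full support. For $U\sim\nu$ and all integers $k\ge0$,*

$$\delta\,\mathbb P(U\ge q)\le\frac1q,\qquad \mathbb P(U\ge q+k)\le(1+\delta)^{-k},\qquad \frac{\mathbb P(U>k)}{\mathbb P(U=k)}\le eq+\frac1\delta\le3L .$$

Let $c_k$ be the coefficients of Lemma 1 for $\min\{U,L\}$. Write $\phi^j_{t,k}$ for the factor of $\phi_{t,k}$ belonging to column $j$.

> **Algorithm 1: Shadow-Queue Algorithm**
>
> Use $\mathcal X=\mathcal P$. Draw $U_1(0),\ldots,U_J(0)$ independently from $\nu$, and put $U_j(s)=U_j(0)$ for $s<0$. In each slot $t$:
>
> **Step 1: Correct for delay.** Let $D_j=\min\big\{L,\ \min\{k\ge0:U_j(t-1-k)\le k\}\big\}$. Draw the plan $\mathbf v$ using
> $$\psi_t=\prod_{j}\Big[\phi^j_{t,D_j}+c_{D_j}\big(\phi^j_{t,D_j}-\phi^j_{t,D_j+1}\big)\Big].$$
>
> **Step 2: Assign jobs.** Put $\mu_j=\mu(U_j(t-1))$. Multiply column $j$ of $\mathbf v$ by $\mu_j$, then reinsert the removed flow so that row $i$ sums to $\lambda_i$ and column $j$ sums to at most $\mu_j$. Call the result $\tilde{\mathbf v}$. Send each type $i$ job to $j$ independently with probability $\tilde v_{ij}/\lambda_i$.
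>
> **Step 3: Update shadow queues.** Let $N_j$ be $\Gamma_j(t)$ plus an independent Poisson number of fictitious jobs with mean $\mu_j-\sum_i\tilde v_{ij}$. Set $U_j(t)=[U_j(t-1)+N_j-1]^+$.
>
> **Step 4: Tag.** In a learning slot, if $N_j=1$ and that job is real and of type $i$, tag it with probability $e^{\mu_j}v_{ij}/(4\tilde v_{ij})$ and weight $8$. If it is unfinished at the end of slot $t+L$, it *times out* and is entered with $X=1$.

Step 2 is feasible because $\sum_j\mu_j\ge J(1-\delta)\ge\lambda$. The tagging probability is at most $e^{\mu_j}/(4\mu_j)<1$. Fictitious jobs exist only in the counters and use no service.

Step 1 uses only available data. If $D_j<L$, then $Q_j\le U_j$ shows that every job sent to $j$ through slot $t-1-D_j$ has finished. The time-out rule makes $\mathbf G(t-1-L)$ available in all cases.

### 4.3. Random-Cap Algorithm

The second algorithm creates the random delay itself.

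> **Algorithm 2: Random-Cap Algorithm**
>
> Draw $W$ uniformly from $[0,1)$, once. In slots 1 and 2, send all jobs to a shortest queue. For $n=2,4,8,\ldots$, run an epoch on slots $n+1,\ldots,2n$ as follows.
>
> **Step 0: Initialize.** Let $\hat{\boldsymbol\lambda}$ be the Euclidean projection of the average arrival vector in slots $1,\ldots,n$ onto $\{\mathbf u\ge0:\sum_iu_i\le J\}$. Restart the subroutine with $L=\lceil\sqrt{n\log n}\rceil$, $\alpha=1/(10L)$ and
> $$\mathcal X=\Big\{\mathbf p\ge0:\ \sum_jp_{ij}=1\ \ \forall i,\quad\sum_i\hat\lambda_ip_{ij}\le1\ \ \forall j\Big\}.$$
> Set the cap $C=\lfloor W(L+1)\rfloor$ and the threshold $h=1+\lfloor C/(2J)\rfloor$. In each slot $t$ of the epoch:
>
> **Step 1: Correct for delay.** Draw the plan $\mathbf v$ using $\psi_t=\phi_{t,C}+(L-C)(\phi_{t,C}-\phi_{t,C+1})$.
>
> **Step 2: Propose and tag.** Propose server $j$ for each type $i$ job independently with probability $v_{ij}$. Let $N_j$ count the proposals for $j$. In a learning slot, if $N_j\ge1$, tag one of these jobs uniformly at random, with weight $2N_j/J$. It times out, with $X=1$, if unfinished at the end of slot $t+C$.
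>
> **Step 3: Assign jobs.** If $Q_j(t-1)\ge\min_kQ_k(t-1)+h$, redirect the untagged jobs proposed for $j$ to a server attaining this minimum. Accept all other proposals.

**Lemma 3.** *In both algorithms, $\psi_t$ is a probability density, and $(1-5\alpha L)\phi_{t,k}\le\psi_t\le\frac32\phi_{t,k}$ for $0\le k\le L$.*

Since $5\alpha L\le1/2$, step (a) is well defined and can be carried out by rejection sampling. To generate $H$, repeatedly draw $\mathbf z'\sim\phi_{t,L}$ and stop with probability $x^*_{ij}(\mathbf z')$. Algorithm 1 then solves $1+IJ/8$ linear programs per slot on average.

## 5. Performance Analysis

For each algorithm we bound the queues first and then the regret.

### 5.1. Analysis of Algorithm 1

**Theorem 1.** *Under Assumption 1 and Algorithm 1, for exogenous or reactive rewards and every $j$:*

*(i) $\mathbb E[Q_j(t)]\le q+1/\delta$ for all $t$;*

*(ii) $\mathbb E[\max_{t\le T}Q_j(t)]\le L+1/\delta$.*

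In the *ideal version* of either algorithm, a job that times out has its true reward entered instead of $X=1$. This version is only an analytical device. The next result is the key step.

**Proposition 2.** *Under Assumption 1, with exogenous rewards, the ideal version of Algorithm 1 satisfies $\mathbb E[\mathbf v(t)]=\mathbb E[\mathbf y(t)]$ for every $t$.*

The difficulty is that the same arrivals produce both the observations and the waiting times. Step 4 separates the two. A tagged job adds one unit to its shadow queue in a slot that also removes one unit, and the chance of a tag does not depend on the queue length.

Our main result follows.

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*

$$Reg(T)\le\underbrace{\frac{JT}{q}}_{\text{queue control}}+\underbrace{\frac{3\lambda IJ\log(eJ)}{\alpha}+27\alpha IJT}_{\text{learning}}+\underbrace{S}_{\text{slowdown}}+\underbrace{JL+2}_{\text{backlog and time-outs}},$$

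*where $S=0$ for exogenous rewards and $S=5\lambda\alpha LT$ for reactive rewards. In particular:*

*(i) Let $\zeta=(1+\lambda)\log(eJ)$, $q=\lceil\sqrt{T/\zeta}\rceil$ and $\alpha=1/(10L)$. For every exogenous reward sequence,*

$$Reg(T)\le34\,IJ\sqrt{\zeta T}+120\,IJ\zeta\,\delta^{-1}\log(JT).$$

*(ii) With $q=\lceil T^{1/3}\rceil$ and $\alpha=\min\{T^{-2/3},1/(10L)\}$, the regret is $O(T^{2/3})$ for all reactive rewards.*

For exogenous rewards, delay affects learning only through the constraint $\alpha\le1/(10L)$. This costs $O(L)$, the same order as the final backlog. More generally, any $q\le\sqrt T$ with $\alpha=1/(10L)$ gives mean queues $O(q)$ and regret $O(T/q)$.

### 5.2. Analysis of Algorithm 2

**Theorem 3.** *Under Assumption 2, for every exogenous reward sequence and every $T$, Algorithm 2 satisfies:*

*(i) $\mathbb E[\max_{j}\max_{t\le T}Q_j(t)]=O(\sqrt{T\log T})$;*

*(ii) $Reg(T)=O(\sqrt{T\log T})$.*

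The logarithm comes from small caps. Enforcing a cap $C$ costs order $1/(C+1)$ per slot, and this averages to order $(\log L)/L$.

### 5.3. Lower Bounds

**Theorem 4.** *Let $I=2$, $J=3$ and $\lambda_1=\lambda_2=1$, under Assumption 1. Let $\mathbf r^0$ give mean $1/2$ at servers 1 and 2 and mean $0$ at server 3. For every policy:*

*(i) Under the constant rewards $\mathbf r^0$, $Reg(T)\ge\sqrt T/4$.*

*(ii) Under $\mathbf r^0$, if $\frac1T\sum_{t=0}^{T-1}\mathbb E[Q_1(t)+Q_2(t)]\le\ell$ for an integer $\ell\ge1$, then $Reg(T)\ge T/(40\ell)$.*

*(iii) For some reactive rewards, $Reg(T)\ge T^{2/3}/100$.*

Both rates in Theorem 2, and its trade-off between regret and queue length, are therefore of optimal order.

## 6. Discussion

### 6.1. When Waiting Slows Learning

Theorem 2(i) is consistent with the $\sqrt{dT}$ lower bound for a fixed delay $d$. A reward sequence that is hard at delay $d$ stays constant over long stretches. When the realized delay is shorter, the platform can follow these stretches and beat the static benchmark. The correction balances such gains against the losses at long delays. A reactive environment defeats it by creating stretches only at congested servers.

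The $T^{2/3}$ rate is caused by late feedback. If rewards were revealed at assignment, Algorithm 1 could use $\psi_t=\phi_{t,0}$, and the proof of Theorem 2 would give $S=0$ for reactive rewards too.

### 6.2. Limitations

The guarantees hold in expectation and compare against the best static flow. The mean reward of a job is set in its assignment slot. We have not optimized the dependence on $I$ and $J$, which is worse than in the learning terms of Sun et al. (2023). For constant means, Algorithm 2 matches but does not lower their regret order, and its queue bound is larger by a factor $\sqrt{\log T}$. We report no numerical experiments.

## 7. Concluding Remarks

Square-root regret with server-side queues does not require stationary rewards, and under Poisson arrivals it requires no logarithmic factor. Three questions remain open: whether the factor $\sqrt{\log T}$ in Theorem 3 is necessary, what the optimal dependence on $I$ and $J$ is, and what rate is attainable with high probability.

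# E-Companion

## EC.1. Proofs Related to the Learning Subroutine

**Proof of Lemma 1.** The outcome $D=k$ contributes $\mathbb P(D\ge k)f_k-\mathbb P(D\ge k+1)f_{k+1}$ to the expectation. These terms telescope to $f_0$. □

**Proof of Proposition 1.** Since $\|\mathbf g(t)\|_1\le2IJ$, a shift by $\mathbf g(t)$ changes $\phi$ by a factor in $[e^{-\alpha},e^\alpha]$. As $\mathbf x^*\ge0$, we have, entrywise,

$$e^{-\alpha}\mathbf y(t)\le\mathbf y(t+1)\le e^{\alpha}\mathbf y(t).\tag{EC.1}$$

*Released losses.* Let $\Phi(\mathbf G)=\mathbb E\min_{\mathbf x\in\mathcal X}\langle\mathbf x,\mathbf G+\mathbf Z\rangle$, where $\mathbf Z\sim\phi$. Using the minimizer for $\mathbf G(t)+\mathbf Z$ as a candidate for $\mathbf G(t-1)+\mathbf Z$ gives

$$\Phi(\mathbf G(t))-\Phi(\mathbf G(t-1))\ge\langle\mathbf y(t+1),\mathbf g(t)\rangle\ge\langle\mathbf y(t),\mathbf g(t)\rangle-2\alpha\Lambda .$$

Also $\Phi(\mathbf G(n))\le\langle\mathbf x,\mathbf G(n)\rangle\le\sum_t\langle\mathbf x,\hat{\boldsymbol\theta}(t)\rangle$. The maximum of $J$ independent exponentials with rate $\eta$ has mean at most $\log(eJ)/\eta$, so $\Phi(\mathbf 0)\ge-\Lambda\log(eJ)/\eta$. Hence, on every path,

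$$\sum_{t=1}^n\langle\mathbf y(t),\mathbf g(t)\rangle-\sum_{t=1}^n\langle\mathbf x,\hat{\boldsymbol\theta}(t)\rangle\le\frac{2\Lambda IJ\log(eJ)}\alpha+2\alpha\Lambda n.\tag{EC.2}$$

*Buffered losses.* Fix an entry and drop its subscripts. Let $d(t)=B(t-1)+\hat\theta(t)-g(t)-B(t)\ge0$ be the amount discarded. Then $B(t)+d(t)=[B(t-1)+\hat\theta(t)-2]^+$, and $d(t)>0$ only if $B(t)=1/\alpha$. Therefore

$$B(t)^2+2d(t)/\alpha\le\big(B(t-1)+\hat\theta(t)-2\big)^2 .$$

The variable $y(t)$ is $\mathcal F_{t-1}$-measurable and at most $\min\{1,e^{0.1}y(t-L)\}$. With $\kappa'=e^{0.1}\kappa+4$, it follows that

$$\mathbb E\big[y(t)B(t)^2+2y(t)d(t)/\alpha\mid\mathcal F_{t-1}\big]\le y(t)B(t-1)^2-2y(t)B(t-1)+\kappa'.$$

By (EC.1) and $B\le1/\alpha$, we have $(y(t)-y(t-1))B(t-1)^2\le y(t)B(t-1)$. Taking expectations and summing gives

$$\mathbb E\sum_{t=1}^n\big[y(t)B(t-1)+2y(t)d(t)/\alpha\big]\le\kappa'n.\tag{EC.3}$$

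Summation by parts yields

$$\sum_{t=1}^ny(t)\big(\hat\theta(t)-g(t)\big)=y(n)B(n)+\sum_{t=1}^n\big[(y(t-1)-y(t))B(t-1)+y(t)d(t)\big].$$

Since $y(t-1)-y(t)\le1.1\alpha y(t)$, (EC.3) bounds the expectation of this expression by $\mathbb E[y(n)]/\alpha+1.1\alpha\kappa'n$. Summing over entries gives $\Lambda/\alpha+1.1\alpha\kappa'IJn$. Add this to the expectation of (EC.2), and use unbiasedness and $\Lambda\le IJ$. □

**Proof of Lemma 3.** Consider Algorithm 1. Each factor of $\psi_t$ integrates to one. The ratio $\phi^j_{t,k+1}/\phi^j_{t,k}$ lies in $[e^{-\alpha/J},e^{\alpha/J}]$, and $c_k\le3L$ by Lemma 2, which is proved below. So, for $0\le k\le L$, the $j$th factor divided by $\phi^j_{t,k}$ is at least

$$(1-3.3\alpha L/J)(1-\alpha L/J)\ge1-5\alpha L/J$$

and at most $e^{4\alpha L/J}$. Multiply over $j$ and use $e^{0.4}<3/2$. For Algorithm 2, the same calculation applies to a single factor, with $\alpha$ in place of $\alpha/J$. □

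## EC.2. Proofs Related to Algorithm 1

**Proof of Lemma 2.** The chain is irreducible and has drift $-\delta$ at all states $u\ge q$. Foster's criterion gives $\nu$.

Fix $k\ge0$ and let $f(u)=[u-k]^+$. In stationarity the mean increment of $f$ is zero. To see this, apply stationarity to $\min\{f,m\}$, whose increments are at most $N+1$ in absolute value, and let $m\to\infty$. Writing $N_u$ for a Poisson variable with mean $\mu(u)$, we obtain

$$\delta\,\mathbb P\big(U\ge\max\{k+1,q\}\big)=\sum_{u\le k}\nu_u\,\mathbb E\big[N_u-(k+1-u)\big]^+.\tag{EC.4}$$

For a Poisson variable with mean at most one and any integer $m\ge1$,

$$\mathbb E[N-m]^+\le\mathbb P(N=m)\sum_{l\ge1}\frac{l}{(l+1)!}=\mathbb P(N=m).$$

The right side of (EC.4) is thus at most $\sum_u\nu_uK(u,k)=\nu_k$.

Put $\beta=\delta\,\mathbb P(U\ge q)$. For $k<q$, the left side of (EC.4) is $\beta$, and the term $u=k$ on the right equals $\nu_k/e$. Hence $\beta\le\nu_k\le e\beta$. This gives $\beta\le1/q$ and

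$$\mathbb P(U>k)\le eq\beta+\beta/\delta\le(eq+1/\delta)\nu_k .$$

For $k\ge q$, we get $\delta\,\mathbb P(U>k)\le\nu_k$. This proves the remaining ratio bounds. It also gives $\mathbb P(U>k)\le\mathbb P(U\ge k)/(1+\delta)$, and hence the tail bound. □

**Proof of Theorem 1.** Condition on the past and on the plan. By Poisson splitting and superposition, the $N_j$ are independent Poisson variables with means $\mu_j$. Thus each $U_j$ is a stationary Markov chain with kernel $K$, whatever the rewards. Since $\Gamma_j\le N_j$, induction gives $Q_j\le U_j$.

Summing the tail bound of Lemma 2 proves (i). Since $\log(1+\delta)\ge2\delta/3$, the same bound gives

$$\mathbb P(U\ge L+k)\le(JT)^{-2}(1+\delta)^{-k}.\tag{EC.5}$$

A union bound over slots, summed over $k\ge1$, proves (ii). □

**Proof of Proposition 2.** Define the *record* $\xi(t)$ of slot $t$ as follows. It states whether $t$ is a learning slot. If so, it also contains $\mathbf z$, the type–server pairs of the tagged jobs, and their variables $X$ and $H$. In the ideal version, $\mathbf G(t)$ is a function of $\xi(1),\ldots,\xi(t)$.

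*The law of the record.* Condition on $\mathcal F_{t-1}$, on $t$ being a learning slot, and on $\mathbf z$. Outcomes at different servers are independent. A type $i$ job is tagged at server $j$ with probability

$$e^{-\mu_j}\tilde v_{ij}\cdot\frac{e^{\mu_j}v_{ij}}{4\tilde v_{ij}}=\frac{v_{ij}}4.\tag{EC.6}$$

The density $\phi_{t,L}$ and the law of $H$ are determined by earlier records, and $\mathbf r(t)$ is deterministic. So the conditional law of $\xi(t)$ given $\mathcal F_{t-1}$ depends only on earlier records. Call it $\Pi_t$.

*The shadow queues given the record.* Given $\mathcal F_{t-1}$ and $\xi(t)$, the shadow queues move independently. Put $p_j=\sum_iv_{ij}/4$. The kernel $K_j^{\xi(t)}$ of queue $j$ is:

- $K$, outside learning slots;
- the identity $\mathrm{Id}$, if a job is tagged at $j$, because then $N_j=1$;
- $(K-p_j\mathrm{Id})/(1-p_j)$, in a learning slot with no tag at $j$.

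Each kernel is determined by $\xi(t)$ and preserves $\nu$. The joint law of records and shadow queues therefore factorizes as

$$\prod_s\Pi_s\big(d\xi(s)\mid\xi(1),\ldots,\xi(s-1)\big)\ \prod_j\Big[\nu_{u_j(0)}\prod_sK_j^{\xi(s)}\big(u_j(s-1),u_j(s)\big)\Big].$$

Consequently, given $\xi(1),\ldots,\xi(t-1)$, the $J$ shadow paths up to time $t-1$ are independent, and each has marginal law $\nu$ at every time.

*The delays.* A shadow queue falls by at most one per slot, so $s+U_j(s)$ is nondecreasing in $s$. For $k<L$, this gives

$$\{D_j>k\}=\{U_j(t-1-k)>k\}.$$

Given the records before $t$, the $D_j$ are thus independent copies of $\min\{U,L\}$, while all $\phi^j_{t,k}$ are fixed. Lemma 1, applied to each factor, gives

$$\mathbb E[\psi_t(\mathbf z)\mid\xi(1),\ldots,\xi(t-1)]=\phi_{t,0}(\mathbf z).$$

Integrating against $\mathbf x^*(\mathbf z)$ completes the proof. □

**Proof of Theorem 2.** Run the actual and ideal versions with the same randomness. They agree unless some $U_j(t)$ with $1\le t\le T$ exceeds $L$. By (EC.5), this has probability at most $1/(JT)$. The collected reward and the benchmark both lie in $[0,JT]$, so the two regrets differ by at most $2$. We now analyze the ideal version.

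The expected reward of the jobs assigned in slot $t$ is $\mathbb E\langle\tilde{\mathbf v}(t),\mathbf r(t)\rangle$. Unfinished jobs forfeit at most $\sum_j\mathbb E[Q_j(T)]\le JL$. For any $\mathbf x\in\mathcal P$, write

$$\mathbf x-\tilde{\mathbf v}(t)=\big(\mathbf v(t)-\tilde{\mathbf v}(t)\big)+\big(\mathbf x-\mathbf y(t)\big)+\big(\mathbf y(t)-\mathbf v(t)\big).$$

*Queue control.* Since $\tilde v_{ij}\ge\mu_jv_{ij}$, Lemma 2 gives

$$\mathbb E\langle\mathbf v(t)-\tilde{\mathbf v}(t),\mathbf r(t)\rangle\le\sum_j\mathbb E[1-\mu_j]\le J/q.$$

*Learning.* By (EC.6), pair $(i,j)$ is tagged with conditional probability $y_{ij}(t-L)/8$, for either kind of reward. A geometric variable with success probability $y$ has mean $1/y$ and second moment at most $2/y^2$. Proposition 1 therefore applies with $\theta_{ij}=1-r_{ij}$, $\kappa=16$ and $\Lambda=\lambda$. Since $\langle\mathbf y(t)-\mathbf x,\boldsymbol\theta(t)\rangle=\langle\mathbf x-\mathbf y(t),\mathbf r(t)\rangle$, it gives the learning term.

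*Slowdown.* For exogenous rewards, Proposition 2 gives $\mathbb E\langle\mathbf y(t)-\mathbf v(t),\mathbf r(t)\rangle=0$. For reactive rewards, Lemma 3 with $k=0$ gives $\mathbb E[\mathbf v(t)\mid\mathcal F_{t-1}]\ge(1-5\alpha L)\mathbf y(t)$, so the loss is at most $5\lambda\alpha L$ per slot.

This proves the general bound. With $S=0$ and $\alpha=1/(10L)$, it is at most $4IJT/q+30IJ\zeta L$. Part (i) follows from $L\le\sqrt{T/\zeta}+4\delta^{-1}\log(JT)$. For part (ii), use $L=O(T^{1/3})$, $\alpha\le T^{-2/3}$ and $1/\alpha=O(T^{2/3})$. □

## EC.3. Proofs Related to Algorithm 2

**Proof of Theorem 3.** Fix the epoch on slots $n+1,\ldots,2n$. Let $m$ be the largest queue length through slot $2n$, and define

$$\Xi=JM+\max_{0\le s\le t\le2n}\ \sum_{\tau=s+1}^t(A(\tau)-J),\qquad\Delta=\sum_i|\hat\lambda_i-\lambda_i| .$$

Both depend only on arrivals, so they are independent of $W$. Projection does not increase Euclidean error, so $\mathbb E[\Delta^2]\le IM^2/n$.

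With $\gamma=8(J-\lambda)/M^2$, Hoeffding's lemma gives $\mathbb E[e^{\gamma(A(t)-J)}]\le1$. The maximal inequality for nonnegative supermartingales and a union bound over $s$ give $\mathbb P(\Xi>JM+x)\le2ne^{-\gamma x}$ for $x\ge0$. Hence $\mathbb E[\Xi^2]=O(\log^2n)$.

*Queue lengths.* We claim that on every path

$$m\le Jh+\Xi.\tag{EC.7}$$

Let $u=\max_{t\le2n}\min_jQ_j(t)$. A queue that exceeds the shortest by at least the current threshold receives at most one job, so it does not grow. Thresholds do not decrease between epochs, because $W$ is drawn only once. By induction, $m\le u+h+M$.

For $t\le2n$, let $s\le t$ be the last time at which some queue is empty. The total backlog at $s$ is at most $(J-1)m$, and all servers work in slots $s+1,\ldots,t$. Thus $Ju\le(J-1)m+\Xi-JM$. The two inequalities give (EC.7). Applied to the epoch containing $T$, this proves (i).

For (ii), we bound three losses in the epoch. All bounds also hold if the epoch is cut off at $T$.

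*Redirected jobs.* We use a quadratic drift argument, as in Neely (2010) and Sun et al. (2023). Let $\rho(t)$ count the jobs redirected in slot $t$. Each moves to a queue shorter by at least $h$, so

$$\sum_jQ_j(t)^2\le\sum_jQ_j(t-1)^2+2\sum_jQ_j(t-1)(N_j-1)-2h\rho(t)+M^2+J .$$

Given the past and the plan, $N_j-1$ has mean at most $\sum_i|\lambda_i-\hat\lambda_i|v_{ij}$. These bounds sum to $\Delta$ over $j$. Divide by $2h$, sum over the epoch, and use (EC.7):

$$\mathbb E\sum_t\rho(t)\le\mathbb E\Big[\frac{Jm^2+n(M^2+J)+2nm\Delta}{2h}\Big]\le\mathbb E\Big[J^3h+J\Xi^2+nJ\Delta+\frac{n(M^2+J+\Xi\Delta)}{h}\Big].$$

The cap $C$ is uniform on $\{0,\ldots,L\}$ and $h\ge(C+1)/(2J)$. Hence $\mathbb E[1/h]=O((\log n)/L)$. By independence and the moment bounds above,

$$\mathbb E\sum_t\rho(t)=O\big(L+\log^2n+\sqrt n+n(\log n)/L\big)=O(\sqrt{n\log n}).$$

Each redirection loses at most one unit of mean reward.

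*Time-outs.* If $C\ge2(J+\Xi)$, then (EC.7) gives $m\le C$. No job of this epoch then times out, and the proposals equal those of the ideal version of the epoch. The complementary event has probability at most $2\,\mathbb E[J+\Xi]/(L+1)=O((\log n)/L)$. At most $Mn$ jobs arrive, so passing to the ideal proposals changes the expected proposed reward by $O(\sqrt{n\log n})$.

*Ideal proposals.* In the ideal version, the scores depend only on the arrivals, the learning-slot coins, the draws made in learning slots, and the rewards of tagged jobs. None of these involves $W$, because tagged jobs are never redirected and rewards are exogenous. So $C$ is independent of $\hat{\boldsymbol\lambda}$ and the scores. The uniform law has $c_k=L-k$, and Lemma 1 gives $\mathbb E[\mathbf v(t)]=\mathbb E[\mathbf y(t)]$.

In a learning slot, given the past and the plan, the variable $N_j\mathbf 1\{\text{a type }i\text{ job is tagged at }j\}$ has mean $\lambda_iv_{ij}$. Also $N_j\le M$. Conditionally on the history before the epoch, Proposition 1 therefore applies with

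$$\theta_{ij}(t)=\lambda_i(1-r_{ij}(t))/J,\qquad\kappa=4M,\qquad\Lambda=I.$$

For any $\mathbf p\in\mathcal X$ determined by that history, it gives

$$\mathbb E\sum_t\sum_{i,j}\lambda_i\big(p_{ij}-v_{ij}(t)\big)r_{ij}(t)=O(L+n/L).\tag{EC.8}$$

It remains to approximate a given $\mathbf x\in\mathcal P$. Scale row $i$ of $\mathbf x$ down to total $\min\{\lambda_i,\hat\lambda_i\}$, and place additional flow $[\hat\lambda_i-\lambda_i]^+$ in spare capacity. This is possible because $\sum_i\hat\lambda_i\le J$. The resulting flow is within $\Delta$ of $\mathbf x$ in $\ell_1$ and has the form $[\hat\lambda_ip_{ij}]$ for some $\mathbf p\in\mathcal X$. Thus $\sum_{i,j}|\lambda_ip_{ij}-x_{ij}|\le2\Delta$. Replacing $\lambda_ip_{ij}$ by $x_{ij}$ in (EC.8) costs at most $2n\,\mathbb E[\Delta]=O(\sqrt n)$.

Each epoch therefore loses $O(\sqrt{n\log n})$ in assigned reward. Sum over $n=2,4,\ldots$ with $n<T$, and add the first two slots and the final backlog from (i). This proves (ii). □

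## EC.4. Proof of the Lower Bounds

**Proof of Theorem 4.** Let $Y(t)=Q_1(t)+Q_2(t)$. Let $\chi(t)$ count the idle servers among servers 1 and 2 in slot $t$, and put $\chi=\sum_{t\le T}\chi(t)$. We first show that, for any rewards and any integer $\ell\ge1$,

$$\mathbb E[\chi]\ge\frac1{10\ell}\sum_{t=1}^T\mathbb P\big(Y(t-1)\le2\ell\big).\tag{EC.9}$$

The function $f(y)=([2\ell-y]^+)^2$ is convex, nonincreasing and $8\ell$-Lipschitz on $[-2,\infty)$. It satisfies

$$f(y+a)\ge f(y)+f'(y)a+([a]^-)^2\,\mathbf 1\{y\le2\ell\}.$$

We have $Y(t)\le Y(t-1)+A(t)-2+\chi(t)$. The variable $A(t)-2$ is independent of the past and has mean zero, and $\mathbb E[([A(t)-2]^-)^2]=6e^{-2}>0.8$. Therefore

$$\mathbb E f(Y(t))\ge\mathbb E f(Y(t-1))+0.8\,\mathbb P\big(Y(t-1)\le2\ell\big)-8\ell\,\mathbb E[\chi(t)].$$

Summing and using $f(Y(T))\le f(0)$ proves (EC.9).

*Parts (i) and (ii).* Under $\mathbf r^0$, the benchmark is $T$ and the regret is $\mathbb E[\chi]/2$. Let $N$ be the total number of arrivals, which is Poisson with mean $2T$. Then $\chi\ge[2T-N]^+$, and Stirling's bound gives

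$$\mathbb E[2T-N]^+=2T\,\mathbb P(N=2T)\ge\sqrt{2T}/e\ge\sqrt T/2 .$$

This proves (i). Under the hypothesis of (ii), Markov's inequality makes the sum in (EC.9) at least $T/2$, which proves (ii).

*Part (iii): construction.* Let $\ell=\lceil2T^{1/3}\rceil$, $\epsilon=1/(5\ell)$ and $n=\lceil T/\ell\rceil\le\ell^2/2$. We define two environments, $+$ and $-$. They use i.i.d. signs $\sigma_1,\ldots,\sigma_n\in\{-1,1\}$ with mean $+\epsilon$ and $-\epsilon$, respectively.

An *episode* starts in slot $t$ if none is in progress and $Q_j(t-1)\ge\ell$ for some $j\in\{1,2\}$. The smallest such $j$ is its *target*. The episode lasts $\ell$ slots, or until $T$. During the $k$th episode, the target $j$ has means

$$r_{jj}(t)=\tfrac12+\tfrac{\sigma_k}4,\qquad r_{3-j,\,j}(t)=\tfrac12-\tfrac{\sigma_k}4 .$$

All other means equal those of $\mathbf r^0$. Let $\tau$ be the total number of slots in episodes. Every other slot has $Y(t-1)\le2\ell$, so (EC.9) gives $\mathbb E_\pm[\chi]\ge\mathbb E_\pm[T-\tau]/(10\ell)$.

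*The platform's reward.* Let $\omega$ collect the arrivals, the policy's randomization, and the uniform variables that generate Bernoulli rewards. It is independent of the signs and has the same law in both environments.

A job sent to the target during an episode is served only after that episode ends. Hence all assignments through the end of episode $k$ are functions of $(\omega,\sigma_1,\ldots,\sigma_{k-1})$.

Among the jobs sent to the target $j$ in episode $k$ and finished by $T$, let $a_k$ be the number of type $j$ minus the number of the other type. Put $a_k=0$ if the episode does not occur. Completion times are fixed at assignment, so $a_k$ is independent of $\sigma_k$. The same holds for the length of episode $k$, taken as zero if it does not occur. With $a=\sum_ka_k$, the expected collected reward is

$$T-\tfrac12\mathbb E_\pm[\chi]\pm\tfrac\epsilon4\mathbb E_\pm[a].$$

*The benchmark.* Use the flow $x_{11}=x_{22}=1$ in environment $+$ and $x_{12}=x_{21}=1$ in environment $-$. Its expected value is $T+\frac\epsilon4\mathbb E_\pm[\tau]$. Since $\epsilon/4=1/(20\ell)$,

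$$Reg_\pm(T)\ge\frac{T\mp\mathbb E_\pm[a]}{20\ell}.\tag{EC.10}$$

*Comparing the environments.* The Kullback–Leibler divergence for one sign is $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$. By Pinsker's inequality, the two laws of the sign vector are within total variation distance $\epsilon\sqrt{2n}\le1/5$. Given $\omega$, the variable $a$ is the same function of the signs in both environments, and $|a|\le N$. Thus

$$\mathbb E_+[a]-\mathbb E_-[a]\le\tfrac25\,\mathbb E[N]=\tfrac45T .$$

Averaging (EC.10) over the two environments shows that one of them has regret at least $3T/(100\ell)$. Since $\ell\le3T^{1/3}$, this is at least $T^{2/3}/100$. □
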